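# Factorizations Versus Solves in Deterministic Black-Box Interior-Point Methods: A Separation of Semidefinite from Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study deterministic methods for semidefinite optimization that start at a central point and access the constraint matrices only by solving Newton systems, with arbitrary scalings and right-hand sides. Let $n$ be the order of the matrices, and suppose that the duality gap must be reduced by a factor $e^{L}\ge 8$. We prove that a method using $K$ factorizations and $N\le n/100$ solves needs $KN=\Omega(nL^2)$ in the worst case, and we give a Nesterov–Todd method that attains this bound. Hence, with $q\le n/L^2$ solves per factorization, the optimal number of factorizations is $\Theta(\sqrt{n/q}\,L)$. For linear optimization in the same model, $O(\sqrt n\,L/q)$ factorizations suffice when $q\le\sqrt n$. The two problem classes are therefore polynomially separated in this model.

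**Keywords** Interior-point methods · Semidefinite optimization · Multiple correctors · Oracle complexity

**Mathematics Subject Classification** 90C22 · 90C51 · 90C60

## 1 Introduction

Much of the theory of interior-point methods (IPMs) for semidefinite optimization (SDO) was obtained by extending results from linear optimization (LO). With the Nesterov–Todd (NT) direction [1], the full Newton-step method of [2] carries over to SDO [3]. It reduces the duality gap by a factor $e^L$ in $O(\sqrt n\,L)$ iterations. Wang, Bai, Gao and Wang [4] asked whether the sharpest form of the LO analysis also extends. They showed that it does, with the same region of quadratic convergence and the iteration bound $\sqrt{2n}\,L$.

An iteration of such a method forms and factorizes a Schur complement matrix, and then solves one system with it. The factorization usually costs far more than the solve. Implementations therefore use each factorization several times, as in the correctors of Mehrotra [5] and Gondzio [6]. For LO, the reuse of linear algebra also has a long theoretical history, beginning with Karmarkar's partial updating [7]; see also [8]. Recently, Jiang, Kyng and Zöcklein [9] gave an LO method with only a logarithmic number of matrix inversions. It forms a full projection matrix each time.

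This leads to two questions. How many factorizations can be saved in SDO if each may serve $q$ adaptively chosen right-hand sides? Does the agreement between LO and SDO found in [4] survive?

Classical lower bounds do not answer these questions. Those of Todd and Ye [10], Mut and Terlaky [11] and Allamigeon et al. [12] restrict the search directions or the neighborhood of the central path, and a method with many correctors need not obey such restrictions.

We work instead in a black-box model. A deterministic method may choose any positive scaling operators and any right-hand sides. It may store all its factorizations and perform arbitrary further computation, but it does not read the constraint matrices. We prove the following for a central starting point and $L\ge\log 8$.

1. In SDO, a method with $K$ factorizations and $N\le n/100$ solves needs $KN\ge nL^2/729$ in the worst case (Theorems 4.1 and 4.2).
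2. For each $q\le n$, an explicit NT method with $q$ solves per factorization needs $O(\sqrt{n/q}\,L)$ factorizations (Theorem 3.1). This is optimal for $q\le n/L^2$.
3. In LO, $O(\sqrt n\,L/q)$ factorizations with $q$ solves each suffice for $q\le\sqrt n$ (Theorem 3.2).

For example, if $q=\lfloor\sqrt n\rfloor$ and $L\le n^{1/4}$, then LO needs $O(L)$ factorizations and SDO needs $\Theta(n^{1/4}L)$. We know of no earlier lower bound on the number of reusable factorizations that exceeds what follows from counting solves. Our bound does not apply to algorithms that work with the entries of the data, such as [13,14].

Several ingredients come from earlier work. The inner iteration of our SDO method is Peaceman–Rachford splitting [15] applied to the centering equations. Splitting methods for barrier problems appear in [16,17], and the LO form of our fixed-point map is the one used in [9]. Our first direction is that of Darvay [18] and Wang and Bai [19]. What we add is an averaged step and its analysis, which widen the usable neighborhood by a factor of order $\sqrt q$. The lower bound uses a resisting oracle that reveals a chain of variables one at a time, as in Nemirovsky and Yudin [20]. Its new feature is that all the links answering one factorization share a single rank-one term of the optimal slack matrix.

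Section 2 contains four matrix lemmas. Section 3 describes the model and the algorithms, and Sect. 4 proves the lower bound. Section 5 gives concluding remarks.

## 2 Preliminaries

We write $\mathbf S^n$ for the real symmetric matrices of order $n$ and $E$ for the identity. The inner product is $\langle A,B\rangle=\operatorname{Tr}(AB)$, with norm $\|\cdot\|$. For vectors $x,y$, put
$$x\odot y:=xy^T+yx^T .$$
For fixed $x$ and $M\in\mathbf S^n$, the condition $x\odot y\perp M$ is one linear equation in $y$.

A matrix $F\succeq0$ defines the inner product $x^TF^\dagger y$ on its range, where $F^\dagger$ is the pseudoinverse. We denote the corresponding norm by $|x|_F$. Linearly independent vectors $p_l$ form an $F$-orthonormal basis of the range if and only if $F=\sum_l p_lp_l^T$.

**Lemma 2.1** *Let $W_k\succ0$, $B\succeq0$, $\omega_k>0$ and $\omega=\sum_k\omega_k$. Put*
$$X=\sum_k\omega_kW_k+B,\qquad S=\sum_k\omega_kW_k^{-1}+B .$$
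*The square roots $v_i$ of the eigenvalues of $XS$ satisfy $v_i\ge\omega$ and $\sum_iv_i\ge n\omega+\operatorname{Tr}B$.*

*Proof* Take the NT scaling $D\succ0$, for which $D^{-1}XD^{-1}=DSD=:V$. The eigenvalues of $V$ are the $v_i$. With $\tilde W_k=D^{-1}W_kD^{-1}$,
$$2V=\sum_k\omega_k(\tilde W_k+\tilde W_k^{-1})+D^{-1}BD^{-1}+DBD .$$
Both claims follow from $\tilde W_k+\tilde W_k^{-1}\succeq2E$ and $D^2+D^{-2}\succeq 2E$. □

**Lemma 2.2** *Let $w,\tilde w,u,x_1,\dots,x_r$ be $F$-orthonormal, $\Theta=\sum_lx_lx_l^T$ and $0<\rho<1$. Put*
$$F'=F-ww^T-\tilde w\tilde w^T-uu^T-\rho\Theta .$$
*Then $F'\succeq(1-\rho)\Theta$ and $\operatorname{range}F=\operatorname{range}F'\oplus\operatorname{span}\{w,\tilde w,u\}$. Moreover,*
$$(1-\rho)|x|_{F'}^2\le|x|_F^2\le|x|_{F'}^2,\qquad x\in\operatorname{range}F'.$$

*Proof* Extend the given vectors to an $F$-orthonormal basis $(p_l)$. Then $F'=\sum_l\omega_lp_lp_l^T$, where $\omega_l=0$ for $w,\tilde w,u$, $\omega_l=1-\rho$ for $x_1,\dots,x_r$, and $\omega_l=1$ otherwise. The nonzero vectors $\sqrt{\omega_l}\,p_l$ form an $F'$-orthonormal basis, which gives all the claims. □

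The next lemma concentrates many small eigenvalues into one large eigenvalue without changing a given list of linear measurements.

**Lemma 2.3** *Let $\mathcal S$ be a list of at most $d$ symmetric matrices, and let $\mathcal U\subseteq\operatorname{range}F$ be a subspace of dimension at least $d+r+1$. There are $F$-orthonormal $u,x_1,\dots,x_r\in\mathcal U$ such that*
$$r\,uu^T-\sum_{l=1}^rx_lx_l^T\perp\mathcal S .$$

*Proof* Choose $F$-orthonormal $p_0,\dots,p_r\in\mathcal U$ successively so that
$$p_l\odot(p_0+\dots+p_{l-1})\perp\mathcal S.$$
Each choice is subject to at most $d+r$ homogeneous linear equations. Put $u=(p_0+\dots+p_r)/\sqrt{r+1}$. Summing over $l$ shows that $(r+1)uu^T-\sum_lp_lp_l^T\perp\mathcal S$.

Complete $u$ to an $F$-orthonormal basis $u,x_1,\dots,x_r$ of the span of the $p_l$. Then $\sum_lp_lp_l^T=uu^T+\sum_lx_lx_l^T$, and the result follows. □

**Lemma 2.4** *Let $h$ be a positive definite quadratic form on $\mathbf S^n$, and let $1\le s\le\operatorname{rank}F$. There exist $\gamma>0$ and $w\in\operatorname{range}F$ with $|w|_F=1$ such that:*

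*(i) $h(w\odot x)\le\gamma|x|_F^2$ on some $s$-dimensional subspace $\mathcal W$ of $\operatorname{range}F$;*

*(ii) for every $z\in\operatorname{range}F$, we have $h(z\odot x)\ge\gamma|z|_F^2|x|_F^2$ on some subspace $\mathcal U(z)$ of codimension $s-1$ in $\operatorname{range}F$.*

*Proof* For $|z|_F=1$, consider the $s$-th smallest eigenvalue of the form $x\mapsto h(z\odot x)$ relative to $|\cdot|_F^2$. It is positive and continuous in $z$. Let $\gamma$ be its minimum, attained at $w$. The first $s$ eigenvectors for $w$ span $\mathcal W$. The eigenvectors for $z$ from the $s$-th onward span $\mathcal U(z)$. Homogeneity gives (ii) for all $z$. □

## 3 Feasible IPMs with Several Solves per Factorization

### 3.1 The SDO Problems and the Central Path

Let $A_1,\dots,A_m\in\mathbf S^n$ be linearly independent. We consider the pair
$$\text{(SDOP)}\quad\min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},$$
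$$\text{(SDOD)}\quad\max\Big\{b^Ty:\ \sum_{i=1}^my_iA_i+S=C,\ S\succeq0\Big\}.$$
LO is the case in which all matrices are diagonal. The $\mu$-center is the strictly feasible triple with $XS=\mu E$.

### 3.2 Factorizations and Solves

A *solve* takes a matrix $R\in\mathbf S^n$ and a linear operator $\mathcal H$ on $\mathbf S^n$ with $\langle\mathcal HZ,Z\rangle>0$ for $Z\ne0$. It returns the unique solution of
$$\langle A_i,\Delta X\rangle=0\ \ (i=1,\dots,m),\qquad\sum_i\Delta y_iA_i+\Delta S=0,\qquad\Delta X+\mathcal H\Delta S=R.\tag{1}$$
The operator need not be self-adjoint. The Schur complement $(\langle A_i,\mathcal HA_j\rangle)_{ij}$ does not depend on $R$, so we count one *factorization* for each distinct operator.

A *black-box method* receives $n,m,b,C$ and a central starting point. It learns about the $A_i$ only through solves, and all its other computations are free.

The model includes the NT and Helmberg–Kojima–Monteiro directions with any centering targets or kernel functions. It includes higher-order correctors and Krylov iterations as well. The feasibility steps of infeasible IPMs, such as those in [4], reduce to (1) after shifting $\Delta X$ and $\Delta S$ by known matrices.

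### 3.3 The Search Directions

Let $(X,y,S)$ be strictly feasible and $\mu>0$. Let $P\succ0$ satisfy $PSP=X$, and put $D=P^{1/2}$. Define
$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\Delta SD}{\sqrt\mu}.$$
We measure proximity by $\sigma=\|E-V\|$.

For $G\in\mathbf S^n$, the *direction of $G$* is the solution of (1) with $\mathcal HZ=PZP$ and $R=2\sqrt\mu\,D(E+G-V)D$. Equivalently, its scaled components satisfy
$$D_X+D_S=2(E+G-V).$$
All these directions use one factorization. The choice $G=0$ gives the direction of [18,19].

Put $Z(G)=\frac12(D_X-D_S)$, which is affine in $G$. Then
$$V+D_X=E+G+Z(G),\qquad V+D_S=E+G-Z(G).\tag2$$
Since $\langle D_X,D_S\rangle=0$, we have $\|Z(G)\|=\|E+G-V\|$.

Define
$$f(Z)=(E+Z^2)^{1/2}-E\succeq0,\qquad\psi(G)=\|G\|^2+2\operatorname{Tr}G .$$
Then $\psi(f(Z))=\|Z\|^2$, and therefore
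$$\psi\big(f(Z(G))\big)-\psi(G)=\sigma^2-2\langle V,G\rangle.\tag3$$

### 3.4 The Generic Algorithm

The algorithm is shown in Fig. 1.

> **Input:** an accuracy $\varepsilon>0$; an integer $q$ with $1\le q\le n$; the parameters $\tau=\sqrt q/4$ and $\theta=4\tau/(9\sqrt n)$; a strictly feasible $(X,y,S)$ and $\mu=\mu^0$ with $\sigma\le1/4$.
>
> **while** $\langle X,S\rangle>\varepsilon$ **do**
> 1. Factorize the NT system and set $G_1:=0$.
> 2. For $k=1,\dots,q$, compute the direction of $G_k$ and set $G_{k+1}:=f(Z(G_k))$.
> 3. Add to $(X,y,S)$ three quarters of the average of these $q$ directions.
> 4. Set $\mu:=\mu/(1+\theta)^2$.

**Fig. 1** NT method with $q$ solves per factorization

### 3.5 Analysis of the Algorithm

#### 3.5.1 The Averaged Step

The individual directions may lead outside the cone. The next lemma gives conditions under which their average is safe.

**Lemma 3.1** *Let $V\succeq\frac34E$, $G_k\in\mathbf S^n$, $Z_k=Z(G_k)$, $t_k>0$ and $T=\sum_kt_k$. Suppose that $M=\sum_kt_k(f(Z_k)-G_k)$ satisfies*
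$$M\preceq\tfrac T4E,\qquad2\operatorname{Tr}M+2\sum_kt_k\langle V,G_k\rangle\le T\sigma^2.\tag4$$
*Add to $(X,y,S)$ the directions of the $G_k$ with weights $3t_k/(4T)$. The new triple is strictly feasible. For the same $\mu$, it satisfies $V^+\succeq\frac34E$ and $\sigma^+\le\sigma/2$.*

*Proof* The linear constraints are preserved by (1). Put $W_k=E+f(Z_k)+Z_k\succ0$, so that $W_k^{-1}=E+f(Z_k)-Z_k$. By (2), the new iterates in the old scaling are
$$\hat X=\frac3{4T}\sum_kt_kW_k+B,\qquad\hat S=\frac3{4T}\sum_kt_kW_k^{-1}+B,$$
where $B=\frac14V-\frac3{4T}M\succeq0$. Both are positive definite. Lemma 2.1 gives $V^+\succeq\frac34E$ and
$$\operatorname{Tr}V^+\ge\tfrac34n+\tfrac14\operatorname{Tr}V-\tfrac3{4T}\operatorname{Tr}M .$$

Let $\bar G=\sum_kt_kG_k/T$. Since $\hat X-V\perp\hat S-V$ and $\hat X+\hat S-2V=\frac32(E+\bar G-V)$,
$$\|V^+\|^2=\langle\hat X,\hat S\rangle=-\tfrac12\|V\|^2+\tfrac32\operatorname{Tr}V+\tfrac32\langle V,\bar G\rangle .$$
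Combining the last two displays with (4), we obtain
$$(\sigma^+)^2=\|V^+\|^2-2\operatorname{Tr}V^++n\le-\tfrac12\sigma^2+\tfrac34\Big(2\langle V,\bar G\rangle+\tfrac2T\operatorname{Tr}M\Big)\le\tfrac14\sigma^2.\qquad\square$$

#### 3.5.2 Updating the Barrier Parameter

**Lemma 3.2** *Let $\frac14\le\tau\le\sqrt n/4$ and $\theta=4\tau/(9\sqrt n)$. Suppose that a step as in Lemma 3.1 is available whenever $V\succeq\frac34E$ and $\sigma\le\tau$. Start with $\sigma\le\frac14$, and alternate such steps with $\mu:=\mu/(1+\theta)^2$. Then the duality gap falls to $\varepsilon\le n\mu^0$ within*
$$\left\lceil\frac{5\sqrt n}{4\tau}\log\frac{2n\mu^0}\varepsilon\right\rceil$$
*iterations.*

*Proof* Both conditions on $V$ hold initially. The update replaces $V^+$ by $(1+\theta)V^+\succeq\frac34E$. Since $\theta\le1/9$,
$$\|E-(1+\theta)V^+\|\le(1+\theta)\frac\tau2+\theta\sqrt n\le\tau .$$
So both conditions persist, and $\langle X,S\rangle=\mu\|V\|^2\le\mu(\sqrt n+\tau)^2<2n\mu$ throughout. Each iteration decreases $\log\mu$ by $2\log(1+\theta)\ge\frac95\theta=4\tau/(5\sqrt n)$. □

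#### 3.5.3 Iteration Bound

**Theorem 3.1** *For $\varepsilon\le n\mu^0$, the algorithm in Fig. 1 returns a strictly feasible triple with $\langle X,S\rangle\le\varepsilon$ after at most*
$$\left\lceil5\sqrt{\frac nq}\,\log\frac{2n\mu^0}\varepsilon\right\rceil$$
*iterations. Each iteration uses one factorization and $q$ solves.*

*Proof* Suppose that $V\succeq\frac34E$ and $\sigma\le\sqrt q/4$. Take $t_k=1$ and $T=q$, so that $M=G_{q+1}$. Summing (3) gives
$$\|M\|^2+2\operatorname{Tr}M+2\sum_{k=1}^q\langle V,G_k\rangle=q\sigma^2 .$$
This implies the second condition in (4). All terms on the left are nonnegative, so $\|M\|\le\sqrt q\,\sigma\le q/4$, which implies the first. Now apply Lemma 3.2. □

### 3.6 The LO Case

In LO, the response to a change in one diagonal entry of $G$ can be learned with one solve. This allows us to stop a large entry of $M$ from growing.

**Theorem 3.2** *Consider LO with a strictly feasible starting point satisfying $\sigma\le1/4$. Let $T$ be an integer with $1\le T\le\sqrt n$, and let $\varepsilon\le n\mu^0$. A deterministic black-box method reaches duality gap $\varepsilon$ in at most*
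$$\left\lceil\frac{5\sqrt n}T\log\frac{2n\mu^0}\varepsilon\right\rceil$$
*iterations. Each iteration uses one factorization and at most $3T$ solves.*

*Proof* All matrices in this proof are diagonal. By Lemma 3.2 with $\tau=T/4$, it suffices to achieve (4) when $V\succeq\frac34E$ and $\sigma\le T/4$.

Start with $M=0$. We maintain $0\preceq M\preceq\frac T4E$ and write $J=\{i:M_{ii}=T/4\}$. In round $k$, find $G_k\succeq0$ such that, with $Z_k=Z(G_k)$,
$$(G_k)_{ii}=M_{ii}\quad(i\notin J),\qquad(G_k)_{ii}=f(Z_k)_{ii}\quad(i\in J).\tag5$$
Then replace $M$ by $M^+=M+t_k(f(Z_k)-G_k)$. Here $t_k\in(0,1]$ is the largest value for which $M^+\preceq\frac T4E$ and $\sum_{l\le k}t_l\le T$. Stop when this sum equals $T$.

We first show that (5) has a solution. Multiply the right-hand side of its second group of equations by $\beta\in(0,1)$. The map $G\mapsto Z(G)$ preserves distances and $f$ is 1-Lipschitz on diagonal matrices. The modified equations therefore define a contraction on $\mathbb R^J$. Its fixed point gives a matrix $G\succeq0$ with $\psi(G)\le\psi(M)+\psi(f(Z(G)))$. By (3),
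$$2\langle V,G\rangle\le\sigma^2+\psi(M).$$
These matrices are thus bounded, and a limit point as $\beta\to1$ solves (5).

The entries of $M$ in $J$ do not change. Every other entry becomes $(1-t_k)M_{ii}+t_kf(Z_k)_{ii}\ge0$. Entrywise convexity and (3) give
$$\psi(M^+)-\psi(M)\le t_k\big(\psi(f(Z_k))-\psi(G_k)\big)=t_k\big(\sigma^2-2\langle V,G_k\rangle\big).$$
Hence, after every round,
$$\|M\|^2+2\operatorname{Tr}M+2\sum_kt_k\langle V,G_k\rangle\le T\sigma^2\le T^3/16 .$$
This proves (4) at termination. It also shows that $|J|\le T$.

Every round enlarges $J$, has $t_k=1$, or is the last one. So there are at most $2T$ rounds. When an index enters $J$, one solve determines the linear dependence of the direction on that entry of $G$. In each round, one further solve determines the contribution of the entries outside $J$. Then (5) is an explicit system in at most $T$ unknowns, and solving it requires no access to the $A_i$. The total is at most $3T$ solves. □

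## 4 A Lower Bound for SDO

### 4.1 The Hard Problems

Fix integers $1\le K\le N\le n/100$. We use $m=N+1$, $C=E$ and $b=\frac{n+1}2(1,0,\dots,0)^T$. We shall construct matrices $Y_k$ with $\operatorname{Tr}Y_k=-b_k$ and put $A_k=-Y_k$. Then $(E,0,E)$ is the 1-center, and (SDOD) becomes
$$\max\Big\{\tfrac{n+1}2\,y_1:\ E+\sum_{k=1}^{N+1}y_kY_k\succeq0\Big\}.\tag6$$

Consider a deterministic black-box method. Stop it if it requests an $(N+1)$st solve or a $(K+1)$st operator. By adding dummy solves, we may assume that it makes exactly $N$ solves with at most $K$ distinct operators. The matrix $Y_k$ is chosen only after the $k$-th request.

The construction maintains a matrix $F_i\succeq0$, which is the part of the optimal slack matrix that has not yet been assigned. Each new operator receives two vectors. The first, $z$, accumulates a rank-one term of the optimal slack matrix. The second, $w_j$, is used to force consecutive variables $y_k$ to be close. Lemma 2.4 ensures that this operator gives no less weight to changes along $z$ than to changes along $w_j$.

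### 4.2 Answering a Solve

The construction consists of *moves* $i=1,\dots,I$. Each solve has one *linking move*. If its operator is new, this is preceded by an *opening move*. Thus $I\le2N$. Put $r=\lceil n/2\rceil$ and
$$\rho_i=\sqrt{\frac N{Kr}}\ \ \text{(opening moves)},\qquad\rho_i=\sqrt{\frac K{Nr}}\ \ \text{(linking moves)} .$$
Then
$$\rho_i\le\tfrac17,\qquad\sum_i\rho_i\le2\sqrt{KN/r}.\tag7$$

Initially,
$$F_1=\tfrac12\operatorname{diag}(0,1,\dots,1),\qquad U_0=F_1-E .$$
Write $\mathcal F_i=\operatorname{range}F_i$ and $|\cdot|_i=|\cdot|_{F_i}$. Each move lowers the rank by three, so $\dim\mathcal F_i\ge n+2-6N$ for $i\le I$.

Let the $k$-th request be $(\mathcal H,R)$, and put $h(Z)=\langle\mathcal HZ,Z\rangle$. Begin with the list
$$\mathcal S=\{E,\ R,\ \Delta X_1,\dots,\Delta X_{k-1},\ \mathcal HY_1,\dots,\mathcal HY_{k-1},\ \mathcal HU_{k-1}\},$$
where the $\Delta X_l$ are the earlier answers.

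The moves of this solve create at most five matrices, called *pieces*. Each piece is chosen orthogonal to the current list. Its images under $\mathcal H$ and $\mathcal H^*$ are then appended to the list. Whenever a piece is chosen, the list has at most $2k+9\le11N$ members.

In move $i$, let $j=j(i)$ denote the opening move of the current operator. The move has three stages.

**Stage 1.** If $i=j$, apply Lemma 2.4 to $h$ and $F_j$ with $s=18N$. This gives $\gamma$, a vector $w_j$, and subspaces $\mathcal W$ and $\mathcal U(\cdot)$ of $\mathcal F_j$. Store them with the operator, together with a vector $z:=0$.

If $i$ is a linking move, choose $w_i\in\mathcal W\cap\mathcal F_i$ with $|w_i|_i=1$ such that the piece
$$\Gamma_i=w_j\odot w_i$$
is orthogonal to $\mathcal S$. This is possible because $\dim(\mathcal W\cap\mathcal F_i)\ge18N-6N>11N$.

**Stage 2.** Choose $\tilde w_i\in\mathcal F_i$ such that $w_i,\tilde w_i$ are $F_i$-orthonormal and the piece
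$$\Phi_i=w_i\odot\tilde w_i$$
is orthogonal to $\mathcal S$. This imposes at most $11N+1$ linear equations.

**Stage 3.** Let $\mathcal U$ consist of all $x\in\mathcal F_i\cap\mathcal U(z)$ that are $F_i$-orthogonal to $w_i$ and $\tilde w_i$, are $F_j$-orthogonal to $z$, and satisfy $z\odot x\perp\mathcal S$. Then
$$\dim\mathcal U\ge(n+2-6N)-(18N-1)-3-11N=n-35N\ge11N+r+1 .$$
Lemma 2.3 gives $F_i$-orthonormal $u_i,x_1,\dots,x_r\in\mathcal U$. With $\Theta_i=\sum_lx_lx_l^T$, the piece
$$Q_i=\sqrt{r\rho_i}\;z\odot u_i+\rho_i\,(r\,u_iu_i^T-\Theta_i)$$
is orthogonal to $\mathcal S$. Changing the sign of $u_i$ changes the sign of the first summand only. By the parallelogram law, we can choose this sign so that
$$h(Q_i)\ge r\rho_i\,h(z\odot u_i).\tag8$$
Finally, update
$$z^+=z+\sqrt{r\rho_i}\,u_i,\qquad F_{i+1}=F_i-w_iw_i^T-\tilde w_i\tilde w_i^T-u_iu_i^T-\rho_i\Theta_i.\tag9$$
Note that
$$Q_i=z^+(z^+)^T-zz^T-\rho_i\Theta_i.\tag{10}$$

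Now let $i$ be the linking move of solve $k$. Define $\kappa_i=\sqrt{h(Q_i)/h(\Gamma_i)}$ and
$$U_k=\tfrac12(Q_i-\kappa_i\Gamma_i),\qquad Y_k=U_{k-1}-\Phi_i+\tfrac12(Q_i+\kappa_i\Gamma_i)+[\,Q_j-\Phi_j\,].\tag{11}$$
The bracketed term is present only if the opening move $j$ belongs to this solve.

We answer with the unique $\Delta S_k\in\operatorname{span}\{Y_1,\dots,Y_k\}$ for which
$$\Delta X_k:=R-\mathcal H\Delta S_k\perp Y_1,\dots,Y_k .$$
It exists because $h$ is positive definite. The vector $\Delta y$ consists of the coefficients of $\Delta S_k$, followed by zeros. Linear independence of the $Y_k$ is checked in the proof of Theorem 4.1.

After the last solve, put $Y_{N+1}=U_N$. All pieces are traceless and have zero first row. Therefore $\operatorname{Tr}Y_k=-b_k$, as required.

### 4.3 Analysis of the Construction

#### 4.3.1 Consistency of the Answers

**Lemma 4.1** *For every $k\le N$, the matrix $\Delta X_k$ is orthogonal to $Y_1,\dots,Y_{N+1}$.*

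*Proof* All pieces of later solves are orthogonal to $\Delta X_k$. By (11), it remains to show that $\Delta X_k\perp U_k$.

The pieces $Q_i$ and $\Gamma_i$ of solve $k$ are orthogonal to $R$, to $\mathcal HY_l$ for $l<k$, and to $\mathcal HU_{k-1}$. Any two distinct pieces $A,B$ of this solve satisfy $\langle\mathcal HA,B\rangle=0$. Hence
$$\langle\mathcal HY_k,U_k\rangle=\tfrac14\big(h(Q_i)-\kappa_i^2h(\Gamma_i)\big)=0 .$$
Thus $U_k$ is orthogonal to both $R$ and $\mathcal H\Delta S_k$. □

**Lemma 4.2** *For a linking move $i$ with $j=j(i)$,*
$$\kappa_i^2\ge r\prod_{l=j}^{i-1}(1-\rho_l).$$

*Proof* Denote the product by $\pi$. Lemma 2.2 gives $|w_i|_j\le1$ and $|u_i|_j^2\ge\pi$.

After its opening move, the vector $z$ has $|z|_j^2=r\rho_j$. Every later increment is $F_j$-orthogonal to the current $z$, so this norm never decreases. By Lemma 2.4 and (8),
$$h(\Gamma_i)\le\gamma,\qquad h(Q_i)\ge r\rho_i\,\gamma\,|z|_j^2|u_i|_j^2\ge\gamma r^2\rho_i\rho_j\pi .$$
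The result follows from $\rho_i\rho_j=1/r$. □

#### 4.3.2 The Feasible Set

**Lemma 4.3** *The vector $y=(1,\dots,1)^T$ is feasible for (6). Every feasible $y$ satisfies*
$$|1-y_k|\le(1-y_1)\exp\big(18\sqrt{KN/n}\big),\qquad k=1,\dots,N+1 .$$

*Proof* Put $\bar S=E+\sum_kY_k$. By (11), $\bar S=F_1+\sum_i(Q_i-\Phi_i)$. Using (9) and (10), we get
$$\bar S=F_{I+1}+\sum_i\big[(w_i-\tilde w_i)(w_i-\tilde w_i)^T+u_iu_i^T\big]+\sum zz^T\succeq0.\tag{12}$$
The last sum runs over the final vectors $z$ of all operators. This proves the first claim.

Now let $S=E+\sum_ky_kY_k\succeq0$. If move $i$ belongs to solve $k$, put $\alpha_i=1-y_k$. Also put $\alpha_{I+1}=1-y_{N+1}$, and define
$$d_i=\alpha_{i+1}-\alpha_i,\qquad\bar\alpha_i=\tfrac12(\alpha_i+\alpha_{i+1}).$$
Opening moves have $d_i=0$. By (11),
$$S=\bar S-\alpha_1U_0+\sum_i(\alpha_i\Phi_i-\bar\alpha_iQ_i)+\frac12\sum_{i\text{ linking}}d_i\kappa_i\Gamma_i.\tag{13}$$
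In particular, $\alpha_1=S_{11}\ge0$.

*Step 1: test vectors.* By Lemma 2.2, $\mathcal F_1$ is the direct sum of $\mathcal F_{I+1}$ and the lines spanned by all the $w_i,\tilde w_i,u_i$. So for any $c\in\mathbb R^I$ there is a $\xi\in\mathcal F_1$ with
$$\xi^Tw_i=\xi^T\tilde w_i=c_i,\qquad\xi^Tu_i=0,\qquad F_{I+1}\xi=0 .$$
By (12), $\xi^T\bar S\xi=0$. Put $\phi_i=\xi^TF_i\xi$ and $\vartheta_i=\rho_i\,\xi^T\Theta_i\xi$. Then (9) and Lemma 2.2 give
$$\phi_i=2c_i^2+\vartheta_i+\phi_{i+1},\qquad0\le\vartheta_i\le\frac{\rho_i}{1-\rho_i}\phi_{i+1},\qquad\phi_{I+1}=0.\tag{14}$$
Moreover, $\xi^TU_0\xi=-\phi_1$ and $\xi^TQ_i\xi=-\vartheta_i$. Thus (13) yields
$$0\le\xi^TS\xi=\alpha_1\phi_1+\sum_i(2\alpha_ic_i^2+\bar\alpha_i\vartheta_i)+\sum_{i\text{ linking}}d_i\kappa_ic_{j(i)}c_i.\tag{15}$$

*Step 2: a majorizing sequence.* Take any $\eta_1>\alpha_1$ and define
$$\eta_{i+1}=\frac{1+\rho_i}{1-\rho_i}\,(\eta_i+|d_i|).$$
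This sequence is increasing, with $|\alpha_i|\le\eta_i$ and $|\bar\alpha_i|\le\eta_i+|d_i|$. From (14),
$$\eta_i\phi_i+\bar\alpha_i\vartheta_i\le2\eta_ic_i^2+(\eta_i+|d_i|)(2\vartheta_i+\phi_{i+1})\le2\eta_ic_i^2+\eta_{i+1}\phi_{i+1}.$$
Summing over $i$ gives $\alpha_1\phi_1+\sum_i\bar\alpha_i\vartheta_i\le2\sum_i\eta_ic_i^2$. Hence (15) implies
$$0\le4\sum_i\eta_ic_i^2+\sum_{i\text{ linking}}d_i\kappa_ic_{j(i)}c_i\qquad\text{for all }c\in\mathbb R^I.\tag{16}$$

*Step 3: the contribution of one operator.* Fix an opening move $j$, and let $I_j$ be the set of linking moves of its operator. In (16), take $c_j=1$, take $c_i=-d_i\kappa_i/(8\eta_i)$ for $i\in I_j$, and set all other entries to zero. This gives
$$\sum_{i\in I_j}\frac{d_i^2\kappa_i^2}{\eta_i}\le64\,\eta_j .$$
Since $\eta_{l+1}\ge\eta_l/(1-\rho_l)$, Lemma 4.2 shows that $\kappa_i^2\ge r\eta_j/\eta_i$. Therefore
$$\sum_{i\in I_j}\Big(\frac{d_i}{\eta_i}\Big)^2\le\frac{64}r.\tag{17}$$

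*Step 4: summation.* There are at most $K$ operators and exactly $N$ linking moves. By (17) and the Cauchy–Schwarz inequality,
$$\sum_i\frac{|d_i|}{\eta_i}\le8\sqrt{KN/r}.$$
For $\rho\le\frac17$ we have $\log\frac{1+\rho}{1-\rho}\le\frac73\rho$. Using (7) and $r\ge n/2$, we conclude that
$$\log\frac{\eta_{I+1}}{\eta_1}\le\Big(\frac{14}3+8\Big)\sqrt{\frac{KN}r}\le18\sqrt{\frac{KN}n}.$$
Every $1-y_k$ equals some $\alpha_i$, so $|1-y_k|\le\eta_{I+1}$. Letting $\eta_1$ decrease to $\alpha_1=1-y_1$ gives the second claim. □

### 4.4 The Complexity Bounds

**Theorem 4.1** *Let $1\le K\le N\le n/100$, and let a deterministic black-box method be allowed at most $K$ factorizations and $N$ solves. There are two SDO problems of order $n$, with the same $m,b,C$ and the same 1-center $(E,0,E)$, on which the method receives identical answers and whose optimal values differ by at least*
$$\frac n2\exp\Big(-18\sqrt{\frac{KN}n}\Big).$$

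*Proof* The first problem is (6). Suppose that $\sum_k\zeta_kY_k=0$. The $(1,1)$ entry gives $\zeta_1=0$, and the vector with entries $1-\zeta_k$ is feasible. Lemma 4.3 then gives $\zeta=0$. So the $Y_k$ are linearly independent. By Lemma 4.1, all answers solve (1) for this problem. By Lemma 4.3, its optimal value is $(n+1)/2$.

For the second problem, replace $Y_{N+1}$ by $e_1\odot x$, where $e_1$ is the first coordinate vector. Choose $0\ne x\in\mathcal F_1$ so that $e_1\odot x$ is orthogonal to $\Delta X_1,\dots,\Delta X_N$. This is possible because $N<n-1$.

The new matrix is traceless. It is linearly independent of $Y_1,\dots,Y_N$, whose first rows vanish off the diagonal. The starting point and all answers therefore remain valid.

Let $y$ be feasible for the second problem. Setting the off-diagonal entries in the first row and column of its slack matrix to zero preserves positive semidefiniteness. Hence $(y_1,\dots,y_N,0)$ is feasible for (6). Lemma 4.3 with $k=N+1$ gives
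$$1-y_1\ge\exp\big(-18\sqrt{KN/n}\big).$$
Multiplying by $(n+1)/2$ proves the theorem. □

The theorem thus applies even to methods that only estimate the optimal value.

We can now state the main result. Let $K_{\rm SDO}(n,q,L)$ be the least $K$ such that some deterministic black-box method, with at most $K$ factorizations and $qK$ solves, returns a feasible triple with duality gap at most $ne^{-L}$. This is required on every SDO problem of order $n$ with 1-center $(E,0,E)$. Define $K_{\rm LO}(n,q,L)$ in the same way for LO.

**Theorem 4.2** *Let $L\ge\log8$, and let $q$ be a positive integer.*

*(i) Suppose that a deterministic black-box method reaches gap $ne^{-L}$ on all these SDO problems, with at most $K$ factorizations and $N\le n/100$ solves. Then $KN\ge nL^2/729$.*

*(ii) If $q\le n/L^2$, then*
$$\frac1{100}\sqrt{\frac nq}\,L\le K_{\rm SDO}(n,q,L)\le8\sqrt{\frac nq}\,L .$$

*(iii) If $3\le q\le\sqrt n$, then*
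$$K_{\rm LO}(n,q,L)\le34\,\frac{\sqrt n}q\,L .$$

*Proof* For (i), we may assume that $1\le K\le N$. (A method that makes no solve also fails by Theorem 4.1 with $K=N=1$.) The method returns the same $y$ on the two problems of Theorem 4.1. Both optimal values then lie in $[b^Ty,\ b^Ty+ne^{-L}]$. Hence
$$18\sqrt{KN/n}\ge L-\log2\ge\tfrac23L,$$
which is the claim.

For the lower bound in (ii), put $N=qK$. If $N\le n/100$, then (i) gives $K\ge\sqrt{n/q}\,L/27$. Otherwise,
$$K>\frac n{100q}\ge\frac1{100}\sqrt{\frac nq}\,L .$$

The upper bound in (ii) follows from Theorem 3.1 and $L+\log2\le\frac43L$. Part (iii) follows in the same way from Theorem 3.2, with $T=\lfloor q/3\rfloor\ge q/5$. □

**Remark 4.1** The full NT-step feasible method of [4] has $K=N=O(\sqrt n\,L)$. Suppose that a deterministic black-box SDO method uses at most $c\sqrt n\,L$ solves, where this number is at most $n/100$. By Theorem 4.2(i), it must perform at least $\sqrt n\,L/(729c)$ factorizations in the worst case. In this range, the full NT-step method cannot be improved by more than a constant factor in one resource without paying in the other. In LO, Theorem 3.2 keeps the number of solves at $O(\sqrt n\,L)$ while reducing the number of factorizations to $O(L)$.

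## 5 Conclusions

We have determined the value of reusing a factorization in deterministic black-box methods for SDO. For $q\le n/L^2$, allowing $q$ solves per factorization reduces the worst-case number of factorizations by a factor of order $\sqrt q$, and no more. In LO the reduction is by a factor of order at least $q$, for $q\le\sqrt n$. The agreement between LO and SDO that holds for a single NT step thus fails for methods with many correctors.

The two constructions show the reason. In LO, a large coordinate can be handled with one additional solve. In SDO, a single large eigenvalue can keep changing its eigenvector, and each change can cost another solve.

The lower bound is proved only for deterministic methods and for at most $n/100$ solves. We do not know whether randomization can improve on the product $nL^2$, or what the exact trade-off is when the number of solves lies between $n$ and $n^2$.
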